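\documentclass{amsart}
\usepackage{amssymb}
\def\R{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Null controllability without controllability to trajectories]{A null controllable strongly degenerate parabolic equation that is not controllable to trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K65, 93B05, 93C20}
\keywords{degenerate parabolic equations, gradient nonlinearity, controllability to trajectories}

\begin{abstract}
Flores and de Teresa proved null controllability for a class of degenerate parabolic equations whose nonlinearity is globally Lipschitz in the state and its gradient. We show that in the strongly degenerate case their theorem does not extend to other trajectories, even locally. For a class of diffusion coefficients containing $x^\alpha$, $1\le\alpha<2$, we construct a well posed autonomous equation that satisfies their hypotheses and is null and approximately controllable in any time. It has a steady state with the following property. If the control acts away from the degenerate point, a solution can reach this state only if it has always coincided with it to the left of the control region. For the diffusion $x^\alpha$ with $0<\alpha<1$, on the contrary, controllability to trajectories holds in the whole class.
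\end{abstract}
\maketitle

\section{Introduction and main results}

Let $a\in C[0,1]\cap C^1(0,1]$ be positive in $(0,1]$ and vanish at $0$. Let $T>0$, $Q=(0,1)\times(0,T)$, let $\omega\subset(0,1)$ be open and non-empty, and put $x_\omega=\inf\omega$. This paper deals with the control system
\begin{equation}\label{e1}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+f(x,t,y,y_x)=h1_\omega & \text{in } Q,\\[2pt]
y(1,t)=0\ \text{ and }\ \left\{\begin{array}{ll} y(0,t)=0&\text{for (WDP)},\\ (ay_x)(0,t)=0&\text{for (SDP)},\end{array}\right. & t\in(0,T),\\[2pt]
y(x,0)=y_0(x)&\text{in }(0,1),
\end{array}\right.
\end{equation}
with $y_0\in L^2(0,1)$ and control $h\in L^2(Q)$.

By the weakly degenerate problem (WDP) we mean the case
\begin{equation}\label{H1}
|xa'(x)|\le Ka(x)\ \text{ in }(0,1],\quad\text{for some }K\in[0,1).
\end{equation}
(In \cite{ACF,FdT} only the upper bound for $xa'$ is required.) For the strongly degenerate problem (SDP) we take the hypotheses of \cite{ACF}:
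\begin{equation}\label{H2}
\begin{array}{ll}
\text{(i)}& a\in C^1[0,1]\text{ and }xa'(x)\le Ka(x)\text{ for some }K\in[1,2),\\
\text{(ii)}& a(x)/x^\sigma\text{ is nondecreasing near }0,\text{ for some }\sigma\in(1,K]\text{ if }K>1,\\
&\text{and for some }\sigma\in(0,1)\text{ if }K=1.
\end{array}
\end{equation}
The coefficient $x^\alpha$ satisfies \eqref{H1} for $0<\alpha<1$ and \eqref{H2} for $1\le\alpha<2$. There are constants $a_0,a_1>0$ such that
\begin{equation}\label{abounds}
a(x)\ge a_0x^K\ge a_0x^2\ \text{ in both cases},\qquad a(x)\le a_1x\ \text{ in the SDP}.
\end{equation}

We denote by $H^1_a$ the space of functions $u\in L^2(0,1)$, locally absolutely continuous in $(0,1]$, such that $\sqrt a\,u_x\in L^2(0,1)$, $u(1)=0$ and, in the WDP, $u(0)=0$. We set $H^2_a=\{u\in H^1_a: au_x\in H^1(0,1)\}$. In the SDP every $u\in H_a^2$ satisfies $(au_x)(0)=0$. A solution of \eqref{e1} is a function
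\[
y\in\calU:=C([0,T];L^2(0,1))\cap Z,\qquad Z:=L^2(0,T;H^1_a),
\]
with $y(\cdot,0)=y_0$, for which the equation holds in $L^2(0,T;(H^1_a)')$.

System \eqref{e1} is \emph{null controllable} if every $y_0$ can be driven to $0$ at time $T$. It is \emph{approximately controllable} if the states reached at time $T$ from each $y_0$ are dense in $L^2(0,1)$. It is \emph{controllable to trajectories} if every $y_0$ can be driven to $\bar y(\cdot,T)$, for every solution $\bar y$ with zero control.

Null controllability without first order terms was obtained in \cite{CMV,ACF}. For $a=x^\alpha$, first order coefficients bounded by $C\sqrt a$ were treated in \cite{FdT0}. When $\alpha<1/2$, coefficients that do not vanish at $x=0$ were treated in \cite{WD}, and gradient nonlinearities in \cite{XZN}. For general $a$, Flores and de Teresa \cite{FdT} considered the following class.

\medskip
\noindent\textbf{Assumptions A.} \emph{The function $f:Q\times\R^2\to\R$ is measurable, and}
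\begin{enumerate}
\item[a)] $f(x,t,0,0)=0$;
\item[b)] \emph{$f$ is globally Lipschitz in $(y,p)$, uniformly in $(x,t)$};
\item[c)] \emph{$f(x,t,y,p)=g(x,t,y,p)\,y+G(x,t,y,p)\,p$, with $|g|\le C$ and $|G|\le Cx$}.
\end{enumerate}
\medskip
We have written c) in the form in which it is used in the proofs of \cite{FdT}. By \cite[Theorem 1]{FdT}, under \eqref{H1} or \eqref{H2} and Assumptions A, system \eqref{e1} is null controllable for all $T$ and $\omega$.

For linear equations, null controllability and controllability to trajectories are equivalent. For uniformly parabolic equations with a globally Lipschitz nonlinearity both hold, with the same proof \cite{IY,DFGZ}. One therefore expects that the target $0$ in \cite{FdT} can be replaced by any trajectory, at least for initial data close to it. Our main result shows that this is false for every coefficient satisfying \eqref{H2}.

\begin{theorem}\label{T1}
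Assume \eqref{H2}. There exist $b\in C[0,1]$, $c\in C^1(0,1]$ with $|c(x)|\le 10\,a(x)/x$, and $\bar y\in C^2[0,1]$ with the following properties. The function
\begin{equation}\label{f}
f(x,y,p)=b(x)\,y+c(x)\sin y\,\sin p
\end{equation}
satisfies Assumptions A, and $\bar y$ is a steady state of \eqref{e1} with $h=0$. Moreover, for every $T>0$ and every $\omega$ with $x_\omega>0$:
\begin{enumerate}
\item[(1)] problem \eqref{e1} has exactly one solution for each $y_0$ and $h$;
\item[(2)] system \eqref{e1} is null controllable and approximately controllable;
\item[(3)] if a solution satisfies $y(\cdot,T)=\bar y$ in a neighborhood of $x=0$, then
\[
y(\cdot,t)=\bar y\ \text{ in }(0,x_\omega)\quad\text{for all }t\in[0,T].
\]
\end{enumerate}
\end{theorem}

Thus one can go from $\bar y$ to $0$ as fast as one wishes, and come back arbitrarily close to $\bar y$, but one can never return to $\bar y$. Nor can a nonzero perturbation of $\bar y$ in $(0,x_\omega)$ be removed, however small and smooth it is and however long the time.

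The second result complements the first: the phenomenon does not occur under \eqref{H1}.

\begin{theorem}\label{T2}
Assume \eqref{H1}, and let $f$ be measurable and satisfy a) and b). For all $T$ and $\omega$ there is $C>0$ with the following property. For every solution $\bar y$ with zero control and every $y_0\in L^2(0,1)$ there is $h$, with $\|h\|_{L^2(Q)}\le C\|y_0-\bar y(\cdot,0)\|_{L^2(0,1)}$, for which \eqref{e1} has a unique solution and $y(\cdot,T)=\bar y(\cdot,T)$.
\end{theorem}

\begin{corollary}
Let $a(x)=x^\alpha$ with $0<\alpha<2$, and let $T>0$ and $x_\omega>0$. System \eqref{e1} is controllable to trajectories for every $f$ satisfying Assumptions A if and only if $\alpha<1$.
\end{corollary}

\begin{remark}
The potential $b$ is supported in $[1/2,3/4]$, and only serves to make $\bar y$ stationary. Without changing $b$ or $\bar y$, the coefficient $c$ can be supported in any given neighborhood of $0$. So if $a'(0)=0$, as for $x^\alpha$ with $\alpha>1$, then $\|c\|_\infty$ can be arbitrarily small. For $c=0$ the equation is linear, and it is controllable to trajectories.
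\end{remark}

The classical obstructions to the controllability of semilinear parabolic equations, such as those of \cite{FCZ,PZ}, come from superlinear growth and concern large data. We know of no earlier scalar equation of the form \eqref{e1} with globally Lipschitz $f$ that is null controllable but not controllable to trajectories.

The example exploits a difference between b) and c). Condition c) makes the drift vanish at $x=0$ when a solution is compared with zero, but not when it is compared with another solution. It would not be enough, however, to show that the linearization at $\bar y$ is uncontrollable. The nonlinear term in \eqref{f} is bounded and a control can overpower it, as (2) shows. Our obstruction resembles the memory of play operators connected in series, familiar in hysteresis theory \cite{BS}. Near $\bar y$ the drift forms chains of traps, accumulating at $x=0$. Heuristically, the value of $y$ in one trap can be corrected only by disturbing all the traps of the chain that lie to its right. What we prove is that resetting a chain of $N$ traps forces about $N$ oscillations in time at its right end, with an amplitude independent of $N$. For long chains this contradicts the H\"older continuity of $y$. The oscillations are counted by following sign components backward in time, as in the proofs of Sturm's theorem on the number of zeros; see \cite{Ma}.

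Section 2 contains the linear tools. In Section 3 we construct the example and prove the two theorems. The proof of Theorem \ref{T1} does not use Subsections \ref{sscar} and \ref{ssobs}.

\section{Linear problem}

We recall some known facts; see \cite{CMP,ACF}. The operator $Au=-(au_x)_x$ with domain $H^2_a$ is positive and self-adjoint in $L^2(0,1)$. It has compact resolvent and form domain $H^1_a$, and $e^{-tA}$ is a contraction in $L^\infty(0,1)$. For $F\in L^2(Q)$ and $y_0\in L^2(0,1)$, the problem
\begin{equation}\label{lin}
y_t+Ay=F,\qquad y(\cdot,0)=y_0,
\end{equation}
has a unique solution $y\in\calU$. It belongs to
\[
\calW(t_0):=H^1(t_0,T;L^2(0,1))\cap L^2(t_0,T;H^2_a)\subset C([t_0,T];H^1_a)
\]
for every $t_0>0$, and also for $t_0=0$ if $y_0\in H^1_a$, with the corresponding estimates. The embedding $\calW(0)\subset Z$ is compact \cite{Si}.

Away from $x=0$ the equation is uniformly parabolic with a $C^1$ coefficient, and we use two classical results there. The first is the interior $W^{2,1}_p$ estimate \cite{LSU}: local bounds for $|y|+|F|$ give local H\"older bounds for $y$ and $y_x$. The second is unique continuation \cite{SS}:
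\begin{enumerate}
\item[(UC)] Let $J\subset(0,1)$ and $I$ be open intervals, and let $z\in W^{2,1}_{2,\rm loc}(J\times I)$ satisfy $|z_t-(az_x)_x|\le C(|z|+|z_x|)$. If $z=0$ in $J'\times I$ for some non-empty open $J'\subset J$, then $z=0$ in $J\times I$.
\end{enumerate}

\subsection{The strongly degenerate equation near $x=0$}
In this subsection we assume \eqref{H2}.

\begin{lemma}\label{Lreg}
Let $y$ solve \eqref{lin}.
\begin{enumerate}
\item[(i)] For each $t_0>0$ there is $C$, depending on $y$ and $t_0$, such that
\[
|y(x,t)-y(x,t')|^2\le Cx^{-1}|t-t'|^{1/2},\qquad x\in(0,1],\quad t,t'\in[t_0,T].
\]
\item[(ii)] If $y_0=0$ and $F\in L^\infty(Q)$, then $y\in C(\overline Q)$.
\item[(iii)] If $F$ is bounded in $(0,X)\times(0,T)$, then $y$ is continuous in $[0,X)\times(0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $u=y(\cdot,t)-y(\cdot,t')$. By \eqref{abounds},
\[
u(x)^2\le2\int_x^1|uu_x|\le Cx^{-1}\|u\|_{L^2}\|\sqrt a\,u_x\|_{L^2},
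\]
and it remains to use $y\in\calW(t_0)$.

(ii) Let $d=2-K\in(0,1]$. We have
\[
A^{-1}u(x)=\int_x^1\frac1{a(\xi)}\Big(\int_0^\xi u\Big)d\xi .
\]
Suppose that $\int_0^\xi|u|\le C\xi^{1-\nu}$ with $\nu\le1/2$; for $u\in L^2$ this holds with $\nu=1/2$. If $\nu<d$, then $A^{-1}u\in C[0,1]$. Otherwise $|A^{-1}u(x)|\le Cx^{-(\nu-d/2)}$, and we can repeat the argument with $\nu-d/2$. Hence some power $A^{-n}$ is bounded from $L^2$ to $C[0,1]$. Therefore $e^{-tA}=A^{-n}A^ne^{-tA}$ is a continuous function of $t>0$ with values in $\mathcal L(L^2,C[0,1])$. For bounded $F$, the solution is the uniform limit, as $\eps\to0$, of the continuous functions $\int_0^{(t-\eps)^+}e^{-(t-t')A}F(t')\,dt'$.

(iii) Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $[0,X)$. Then $\chi y$ solves the equation with source $\chi F-2a\chi'y_x-(a\chi')'y$. By the interior estimate this source is bounded for $t\ge t_0>0$. Now apply (ii) from time $t_0$ on, together with the smoothing property of $e^{-tA}$ just proved.
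\end{proof}

The next lemma is a maximum principle in which nothing but boundedness is required at $x=0$. Its hypothesis is the familiar condition that a scale function be unbounded \cite{Fe}.

\begin{lemma}\label{Lmax}
Let $0\le\gamma\in L^\infty(0,1)$ satisfy
\begin{equation}\label{scale}
\Lambda(x):=\int_x^1\frac1{a(\xi)}\exp\Big(-\int_\xi^1\frac\gamma a\Big)d\xi\longrightarrow\infty\quad\text{as }x\to0 .
\end{equation}
Let $R=(0,X]\times[t_0,T]$ and $\Sigma=\{(x,t)\in R: x=X\text{ or }t=t_0\}$. Let $w$ be bounded and continuous in $R$, belong to $H^1((\delta,X)\times(t_0,T))$ for every $\delta>0$, and satisfy
\[
w_t-(aw_x)_x\le\gamma|w_x|+M|w|
\]
in the sense of distributions, with a constant $M\ge0$. Then every point of $\{w>0\}$ is joined to $\Sigma$ by a path contained in $\{w>0\}$.
\end{lemma}

\begin{proof}
Let $w(P)>0$, and choose $\eps>0$ so that $u=e^{-Mt}w-\eps\Lambda$ is positive at $P$. Since $(a\Lambda')'=-\gamma|\Lambda'|$, we have
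\begin{equation}\label{uineq}
u_t-(au_x)_x\le\gamma|u_x|+Me^{-Mt}(|w|-w).
\end{equation}
Let $D$ be the component of $\{u>0\}\subset R$ that contains $P$. It is path connected and contained in $\{w>0\}$. By \eqref{scale} it stays away from $x=0$.

Suppose that $D\cap\Sigma=\emptyset$. Then $v=u1_D$ is continuous, and vanishes on $\Sigma$ and near $x=0$. It belongs to $H^1$, with $\nabla v=1_D\nabla u$. Indeed, it is the limit as $\eta\downarrow0$ of $(u-\eta)^+1_D$, which coincides locally with $(u-\eta)^+$ or with $0$. Testing \eqref{uineq} with $v$ gives
\[
\frac12\frac d{dt}\int v^2+\int av_x^2\le\int\gamma|v_x|v\le\int av_x^2+C\int v^2,
\]
because $a$ has a positive lower bound on $D$. Hence $v=0$, which contradicts $v(P)>0$.
\end{proof}

We also need unique continuation from the degenerate point, in a form that tolerates an arbitrary bounded source very close to it.

\begin{lemma}\label{Luc}
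Let $0\le\gamma\in L^\infty(0,1)$ vanish near $0$, let $X\in(0,1)$ and $k\ge1$. There is $\delta=\delta(\gamma,X,k)>0$ with the following property. Let $I=(t_0-1/k,t_0+1/k)$, and let $z\in C([0,X]\times I)$, with $z_t$ and $(az_x)_x$ square integrable, satisfy
\begin{gather*}
z_t-(az_x)_x=F,\qquad z(0,t)=(az_x)(0,t)=0,\\
|z|+|F|\le k,\qquad |F|\le\gamma|z_x|\ \text{ for }x>\delta .
\end{gather*}
Then $|z(x,t_0)|\le1/k$ for $X/3\le x\le2X/3$.
\end{lemma}

\begin{proof}
We may take $t_0=0$. For $\phi\in C_c^\infty(I)$ write $z_\phi(x)=\int_Iz(x,t)\phi(t)\,dt$, and put
\[
\calK u(x)=\int_0^x\frac1{a(\xi)}\Big(\int_0^\xi u\Big)d\xi .
\]
The equation and the two boundary conditions give
\begin{equation}\label{volterra}
z_\phi=-\calK(z_{\phi'}+F_\phi).
\end{equation}
Suppose that the conclusion fails for some $(z^n,F^n)$ with $\delta_n\to0$. Along a subsequence, $F^n\to F$ weakly-$*$ in $L^\infty$, while $z^n\to z$ and $z^n_x\to z_x$ locally uniformly in $(0,X)\times I$. The limit $z$ is bounded and not identically zero. It solves the equation with source $F$, and $|F|\le\gamma|z_x|$. Since $x/a\in L^1(0,1)$, it also satisfies \eqref{volterra}.

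Let $\gamma=0$ in $(0,\eps)$, with $\eps<X$. In this interval $z_\phi=(-\calK)^nz_{\phi^{(n)}}$ for all $n$. With $d=2-K$ we have
\[
\calK(x^{(n-1)d})\le\frac{x^{nd}}{a_0(nd)^2},\qquad\text{so that}\qquad |z_\phi|\le\frac{C\|\phi^{(n)}\|_\infty}{(a_0d^2)^n(n!)^2}.
\]
(The same iterates appear in the flatness method \cite{MRR}.) Hence $z_\phi=0$ in $(0,\eps)$ whenever $\phi$ is of Gevrey order $3/2$. This class contains compactly supported mollifiers, so $z=0$ in $(0,\eps)\times I$. By (UC), $z\equiv0$, a contradiction.
\end{proof}

\subsection{A Carleman estimate for the weakly degenerate equation}\label{sscar}
In the rest of this section we assume \eqref{H1}. For $u\in H^1_a$ we have $u(x)^2\le Cx^{1-K}\int_0^1au_x^2$. Splitting the integral at $\rho\in(0,1]$, we obtain
\begin{equation}\label{P}
\int_0^1\frac{u^2}a\le C\rho^{2-2K}\int_0^1au_x^2+C\rho^{-K}\int_0^1u^2 .
\end{equation}
Consequently, for measurable $g,G$ with $|g|,|G|\le M$, the equation
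\begin{equation}\label{linw}
z_t+Az+g(x,t)z+G(x,t)z_x=h1_\omega
\end{equation}
and its adjoint
\begin{equation}\label{adj}
v_t+(av_x)_x+(Gv)_x-gv=0
\end{equation}
are well posed in $\calU$, with energy estimates depending only on $a$, $M$ and $T$. We shall prove the following.

\begin{theorem}\label{Tobs}
Assume \eqref{H1} and $|g|,|G|\le M$. There is $C=C(a,M,T,\omega)$ such that every solution $v\in\calU$ of \eqref{adj} satisfies
\[
\|v(\cdot,0)\|_{L^2(0,1)}^2\le C\int_0^T\!\!\int_\omega v^2 .
\]
\end{theorem}

We use the weight of \cite{CMV,ACF}, with a suitable power of time. Fix $q\ge2$ with $K+1/q<1$. For $s\ge1$ put
\begin{gather*}
\theta(t)=(t(T-t))^{-q},\qquad\varphi(x,t)=\theta(t)\Big(1+\int_x^1\frac\xi{a(\xi)}\,d\xi\Big),\qquad\tau=s\theta,\\
m(x)=\frac{x^2}{a(x)},\qquad\mu^2=\tau^{1+1/q}+\tau^2m,\qquad
\mathcal I(w)=\iint_Q\big(\tau aw_x^2+(\tau^2+\tau^3m)w^2\big).
\end{gather*}
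Note that $m\le xm'\le3m$ and $m\le x/a_0$. We always take $s$ so large that $\tau\ge1$. The next estimate is of the type proved in \cite{FdT0,FdT}. The point is that the weight $\mu^2$ of the divergence term is much smaller than $\tau^2$ near $x=0$.

\begin{lemma}\label{Lcar}
Let $x_0\in(0,1)$. There are $C$ and $s_0$ with the following property. Let $v\in Z$ vanish for $x\ge x_0$ and satisfy $v_t+(av_x)_x=F_0+(F_1)_x$, where $F_0,\,F_1/\sqrt a\in L^2(Q)$. Then, for $s\ge s_0$,
\[
\mathcal I(e^{-s\varphi}v)\le C\iint_Q\Big(F_0^2+\mu^2\frac{F_1^2}a\Big)e^{-2s\varphi}.
\]
\end{lemma}

\begin{proof}
Let $w=e^{-s\varphi}v$. Then $e^{-s\varphi}(v_t+(av_x)_x)=Pw:=P^+w+P^-w$, where
\[
P^+w=(aw_x)_x+Vw,\qquad V=\tau^2m+s\varphi_t,\qquad P^-w=w_t-2\tau xw_x-\tau w .
\]

\noindent\emph{Step 1. Sources in $L^2$.} We claim that for large $s$
\begin{equation}\label{carL2}
\mathcal I(u)\le C\iint_Q|Pu|^2
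\end{equation}
whenever $u\in L^2_{\rm loc}(0,T;H^1_a)$ vanishes near $x=1$, $\mathcal I(u)<\infty$ and $Pu\in L^2(Q)$.

Since $\theta u\in L^2(Q)$, a cutoff in time reduces the claim to functions that vanish near $t=0$ and $t=T$. These belong to $\calW(0)$, and integration by parts gives
\[
(P^+u,P^-u)_{L^2(Q)}=\iint_Q\tau(2a-xa')u_x^2+\iint_Q\Big(\tau^3xm'-2\tau\tau'm-\frac s2\varphi_{tt}\Big)u^2 .
\]
The boundary terms at $x=0$ are multiples of $(x/a)(au_x)^2$, $au_xu$ and $xVu^2$. They vanish because, for almost every $t$, $au_x$ is bounded, $u(0,t)=0$ and $x/a\to0$. Next, $|\tau\tau'|\le C\tau^3/s$ and $s|\varphi_{tt}|\le C\tau^2/s$. Finally,
\[
\tau^2\int_0^1u^2=-2\tau^2\int_0^1xuu_x\le\int_0^1(\tau au_x^2+\tau^3mu^2).
\]
Together with $2a-xa'\ge a$ and $xm'\ge m$, these facts prove \eqref{carL2}.

\smallskip
\noindent\emph{Step 2. Removing the divergence term.} We have $Pw=H_0+(\sqrt aH_1)_x$, with
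\[
H_1=e^{-s\varphi}F_1/\sqrt a,\qquad H_0=e^{-s\varphi}F_0-\tau\sqrt m\,H_1 .
\]
For a constant $L>0$ and $T'<T$, let $u$ solve the backward Dirichlet problem
\begin{equation}\label{damped}
Pu-L\mu^2u=(\sqrt aH_1)_x
\end{equation}
with $u(\cdot,T')=0$. Multiply by $-\mu^2u$, integrate over $(0,1)\times(t,T')$ with $t>0$, and use
\[
\tau x\le\mu\sqrt a,\qquad|V|+\tau\le C\mu^2,\qquad|(\mu^2)_t|\le C\mu^4,\qquad\sqrt a\,|(\mu^2)_x|\le3\mu^3 .
\]
This yields
\[
\iint(\mu^2au_x^2+L\mu^4u^2)\le C\iint\Big(\mu^4u^2+\mu^3\sqrt a\,|uu_x|+|H_1|\big(\mu^2\sqrt a\,|u_x|+\mu^3|u|\big)\Big).
\]
Fix $L$ large, independently of $s$. Let $t\to0$, and take a weak limit as $T'\to T$. We obtain a solution of \eqref{damped} in $Q$ with
\[
\mathcal I(u)\le2\iint_Q(\mu^2au_x^2+\mu^4u^2)\le C\iint_Q\mu^2H_1^2 .
\]
Let $\chi(x)$ be smooth, equal to $1$ in $[0,x_0]$ and to $0$ near $1$. Then $w-\chi u=\chi(w-u)$, and
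\[
P(w-\chi u)=\chi(H_0-L\mu^2u)-2a\chi'u_x-(a\chi')'u+2\tau x\chi'u .
\]
Applying \eqref{carL2} to $w-\chi u$ gives $\mathcal I(w)\le C\iint_Q(H_0^2+\mu^2H_1^2)$. Since $\tau\sqrt m\le\mu$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{Tobs}}\label{ssobs}
Choose an interval $[x_1,x_0]\subset\omega$, and a smooth $\chi$ equal to $1$ in $[0,x_1]$ and to $0$ in $[x_0,1]$. The functions $v_1=\chi v$ and $v_2=(1-\chi)v$ solve \eqref{adj} with right hand sides
\[
\pm\Big[\big(G\chi'-(a\chi')'\big)v+(2a\chi'v)_x\Big].
\]
Lemma \ref{Lcar} gives, for $w=e^{-s\varphi}v_1$,
\begin{equation}\label{abs}
\mathcal I(w)\le C\iint_Q\mu^2\frac{w^2}a+C\int_0^T\!\!\int_\omega\tau^2e^{-2s\varphi}v^2 .
\end{equation}
From $m\le x/a_0$ and Young's inequality, $\mu^2/a\le C\tau^{3-1/q}m+C\tau^{1+1/q}/a$. By \eqref{P} with $\rho=\tau^{-1/2}$,
\[
\tau^{1+1/q}\int_0^1\frac{w^2}a\le C\tau^{K+1/q}\int_0^1aw_x^2+C\tau^{1+K/2+1/q}\int_0^1w^2 .
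\]
Since $K+1/q<1$, the first term on the right of \eqref{abs} is absorbed for large $s$. Fixing such an $s$, we obtain
\begin{equation}\label{mid}
\int_{T/4}^{3T/4}\!\!\int_0^1v_i^2\le C\int_0^T\!\!\int_\omega v^2
\end{equation}
for $i=1$.

The function $v_2$ solves a uniformly parabolic Dirichlet problem in $(x_1,1)$, with a $C^1$ leading coefficient, bounded lower order coefficients and a source $F_0+(F_1)_x$. For such problems, the Carleman inequality of \cite{IY} bounds the $L^2$ norm of the solution over $T/4<t<3T/4$ by a constant times the sum of the $L^2$ norms of $F_0$, of $F_1$, and of the solution in $(x_1,x_0)\times(0,T)$. This gives \eqref{mid} for $i=2$. The energy estimate $\|v(\cdot,0)\|_{L^2}\le C\|v(\cdot,t)\|_{L^2}$ completes the proof. \qed

\section{Controllability to trajectories of the semilinear equation}

In the first three subsections we assume \eqref{H2}.

\subsection{Construction of the example}
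Take $\bar y\in C^2[0,1]$, positive in $[0,1)$, such that
\[
\bar y(x)=\frac\pi2\ \text{ in }[0,\tfrac12],\qquad\bar y(x)=\int_x^1\frac{d\xi}{a(\xi)}\ \text{ in }[\tfrac34,1].
\]
Put $b=(a\bar y')'/\bar y$, with $b(1)=0$. This function is continuous and is supported in $[1/2,3/4]$.

For $j\ge1$ let $r_j=2^{-3^j}$, so that $r_{j+1}=r_j^3$. We call $J_j=[r_j^3,r_j]$ a \emph{cell} and $r_j^2$ its \emph{center}. Choose $\zeta_j\in C_c^\infty(r_j^3,r_j)$ with
\[
|\zeta_j|\le1,\qquad(x-r_j^2)\zeta_j(x)\ge0,\qquad|\zeta_j|=1\ \text{ in }[2r_j^3,r_j^2/2]\cup[2r_j^2,r_j/2],
\]
and put $c_j(x)=10\,\zeta_j(x)a(x)/x$.

The coefficient $c$ consists of long chains of consecutive cells, separated by long gaps. Given integers $n_1<n_2<\cdots$, write
\begin{gather*}
X_k=r_{n_k},\qquad N_k=X_k^{-15},\qquad B_k=\{n_k,\dots,n_k+N_k\},\\
Y_k=r_{n_k+N_k+1},\qquad\gamma_k=\sum_{i\le k}\sum_{j\in B_i}|c_j| .
\end{gather*}
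The $k$-th chain is $\bigcup_{j\in B_k}J_j=[Y_k,X_k]$. Take any $n_1\ge1$. Once $n_1,\dots,n_k$ are fixed, choose $n_{k+1}>n_k+N_k+1$ so large that
\begin{equation}\label{gap}
\int_{X_{k+1}}^{Y_k}\frac{dx}{a(x)}\ge\exp\Big(\int_0^1\frac{\gamma_k}a\Big)
\qquad\text{and}\qquad X_{k+1}\le\min_{1\le i\le k}\delta(\gamma_k,r_i,k),
\end{equation}
with $\delta$ from Lemma \ref{Luc}. This is possible because $a(x)\le a_1x$. We define
\[
c=\sum_{k\ge1}\sum_{j\in B_k}c_j .
\]

Then $c\in C^1(0,1]$, $|c|\le10a/x\le10a_1$, and $c=0$ for $x\ge X_1$, where $X_1\le1/8$. Nothing here depends on $T$ or $\omega$. The function \eqref{f} satisfies Assumptions A with $G=0$ and $g=b+c\,(\sin y/y)\sin p$. Since $\bar y'=0$ on the support of $c$, $\bar y$ is a steady state. By the first condition in \eqref{gap}, each gap $(X_{k+1},Y_k)$ contributes at least $1$ to the integral in \eqref{scale} with $\gamma=|c|$. Hence Lemma \ref{Lmax} applies with $\gamma=|c|$.

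\subsection{Barriers in one cell}
Near $x=0$, the function $z=y-\pi/2$ satisfies
\begin{equation}\label{eqz}
\calN z:=z_t-(az_x)_x+c(x)\cos z\,\sin z_x=0 .
\end{equation}
This equation is invariant under $z\mapsto-z$. In each cell we construct two supersolutions with the same positive values at the ends. One is nonnegative, and the other dips below zero at the center.

\begin{lemma}\label{Lbar}
Let $T>0$. For all sufficiently large $j\in\bigcup_kB_k$ there are functions $\psi_j^\pm\in C^1(J_j\times[0,T])$, of class $C^2$ in $x$, such that
\begin{enumerate}
\item[(i)] $\psi_j^\pm(x,t)=x^3$ at both ends of $J_j$, $|\psi_j^\pm|\le r_j^3$, and $(x-r_j^2)\,\partial_x\psi_j^\pm\ge0$;
\item[(ii)] $\psi_j^+\ge0$, $\psi_j^++\psi_j^-\ge0$, and $\psi_j^-(r_j^2,T)<0$;
\item[(iii)] $\calN\psi_j^\pm\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$. The number $r$ is small, and the constants $C$ do not depend on it. Put
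\[
E(x)=\exp\Big(9\int_{r^2}^x\frac{\zeta(\xi)}\xi\,d\xi\Big),\qquad e(x)=\max\Big(\frac x{r^2},\frac{r^2}x\Big)^9 .
\]
Then $E(r^2)=1$, $E$ is nondecreasing as $x$ moves away from the center, and $4^{-9}e\le E\le e$. Define
\[
W(x)=\kappa\,\Big|\int_{r^2}^x\frac{E(\xi)-1}{a(\xi)}\,d\xi\Big|,
\]
where $\kappa>0$ is constant on each side of the center and is chosen so that $W(r^3)=W(r)=1$. Thus $0\le W\le1$. In $[r^3,2r^3]$ and in $[r/2,r]$ we have $(E-1)/a\ge r^{-9}/(Cx)$. Hence $\kappa\le Cr^9$ on both sides.

Let $\vartheta=r^3$ to the right of the center and $\vartheta=r^9$ to the left of it. We set
\[
\lambda^\pm(t)=\frac{r^9}3\Big(\pm2+\frac tT\Big),\qquad\psi^\pm=\lambda^\pm(1-W)+\vartheta W .
\]
Write $\psi,\lambda$ for either choice of sign, and put $\eta=(\vartheta-\lambda)\kappa$. As $|\lambda|\le\vartheta$, we have $0\le\eta\le Cr^{12}$ on the right and $0\le\eta\le Cr^{18}$ on the left. Moreover,
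\[
a\psi_x=\operatorname{sign}(x-r^2)\,\eta\,(E-1),\qquad(a\psi_x)_x=9\eta|\zeta|E/x .
\]
Both expressions vanish at the center, so $\psi$ has the stated regularity. Properties (i) and (ii) follow from the definitions.

To prove (iii), note that $e(x)/x^2\le r^{-11}$ on the right and $e(x)/x^2\le r^{-15}$ on the left. By \eqref{abounds}, $|\psi_x|\le Cr$ in the whole cell. For small $r$ it follows that $\cos\psi\,\sin|\psi_x|\ge0.95\,|\psi_x|$. Since $\zeta\psi_x\ge0$, we obtain
\begin{align*}
\calN\psi&\ge\frac{r^9}{3T}(1-W)+\frac{\eta|\zeta|}x\big(9.5\,(E-1)-9E\big)\\
&=\frac{r^9}{3T}(1-W)+\frac{\eta|\zeta|}{2x}(E-19).
\end{align*}
This is nonnegative where $E\ge19$. The set $\{E<19\}$ is an interval around the center, on which $r^2/C\le x\le Cr^2$. There $W\le C\kappa r^{-2}\le Cr^7\le1/2$, and so
\[
\calN\psi\ge\frac{r^9}{6T}-Cr^{10}\ge0
\]
for small $r$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
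We divide the proof into four steps.

\medskip
\noindent\emph{Step 1. Existence and uniqueness.} Map $u\in Z$ to the solution of
\[
y_t+Ay+by=h1_\omega-c\sin u\,\sin u_x,\qquad y(\cdot,0)=y_0 .
\]
This map is continuous in $Z$. Its range lies in a translate of a bounded subset of $\calW(0)$, so it is relatively compact. Schauder's theorem gives a solution of \eqref{e1}.

The difference $w$ of two solutions has zero initial value and a source in $L^2(Q)$, so $w\in\calW(0)$. Since $b$ vanishes near $0$, the function $bw$ is bounded, and hence so is the source. By Lemma \ref{Lreg}(ii), $w\in C(\overline Q)$. Also
\[
|w_t-(aw_x)_x|\le|c||w_x|+(\|b\|_\infty+\|c\|_\infty)|w| .
\]
Lemma \ref{Lmax}, applied to $\pm w$ with $X=1$ and $t_0=0$, gives $w=0$. This proves (1).

\medskip
\noindent\emph{Step 2. Null and approximate controllability.} Null controllability is \cite[Theorem 1]{FdT}. (As $G=0$, its proof needs only the linear result of \cite{ACF}.)

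For approximate controllability we use a standard device for bounded nonlinearities. Let $h=0$ until time $T-\eps$. The linear equation $y_t+(A+b)y=h1_\omega$ is null controllable in time $\eps$ by \cite{ACF}. It can therefore be driven from $y(\cdot,T-\eps)$ to any element of the range of $e^{-\eps(A+b)}$, and this range is dense. With the same control, the linear and nonlinear solutions differ at time $T$ by at most $\eps e^{\eps\|b\|_\infty}\|c\|_\infty$ in $L^2(0,1)$. As $\eps$ is arbitrary, (2) follows.

\medskip
\noindent\emph{Step 3. The value at $x=0$ cannot have changed.} Suppose that $y(\cdot,T)=\bar y$ near $x=0$. Fix $i_0$ such that $X:=r_{i_0}<x_\omega$, and put $z=y-\bar y$. In $(0,X)\times(0,T)$ this function solves \eqref{eqz}. By Lemma \ref{Lreg}(iii), it is continuous in $[0,X]\times(0,T]$. We claim that
\begin{equation}\label{trace}
z(0,t)=0\quad\text{for all }t\in(0,T).
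\end{equation}

Assume that $z(0,t_0)\neq0$ for some $t_0\in(0,T)$. Replacing $z$ by $-z$ if necessary, we may suppose that $z(0,t_0)>0$. For all large $k$, Lemma \ref{Lbar} applies to every $j\in B_k$, we have $X_k<X$, and
\begin{equation}\label{ends}
z(\cdot,t_0)>X_k^3,\qquad z(\cdot,T)=0\qquad\text{in }[0,X_k].
\end{equation}
We work in $R=(0,X_k]\times[t_0,T]$, with $\Sigma$ as in Lemma \ref{Lmax}. For $j\in B_k$ define
\[
\Psi_j=\begin{cases}
\psi_j^-&\text{in }J_j,\\
\psi_i^+&\text{in }J_i,\text{ for }i\in B_k\setminus\{j\},\\
Y_k^3&\text{in }(0,Y_k].
\end{cases}
\]
By Lemma \ref{Lbar}(i), $\Psi_j$ is Lipschitz, $|\Psi_j|\le X_k^3$ and $\Psi_j(X_k,t)=X_k^3$. At each junction its left $x$-derivative is nonnegative and its right $x$-derivative is nonpositive. So the junctions contribute nonnegative measures to $-(a\partial_x\Psi_j)_x$. Constants solve \eqref{eqz}, and therefore $\calN\Psi_j\ge0$ in the sense of distributions. It follows that
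\[
w_j:=(-1)^jz-\Psi_j
\]
satisfies the hypotheses of Lemma \ref{Lmax} with $\gamma=|c|$ and $M=\|c\|_\infty$. By Lemma \ref{Lbar}(ii) and \eqref{ends}, these functions have three further properties:
\begin{enumerate}
\item[(a)] $w_j>0$ at the point $P_j=(r_j^2,T)$;
\item[(b)] $w_j+w_{j+1}=-\Psi_j-\Psi_{j+1}\le0$ in $R$, when $j,j+1\in B_k$;
\item[(c)] $w_j(\cdot,t_0)<0$ when $j$ is odd.
\end{enumerate}

By (a) and Lemma \ref{Lmax}, there is a path $\Gamma_j\subset\{w_j>0\}$ from $P_j$ to a point $S_j\in\Sigma$. By (b), $\Gamma_j$ and $\Gamma_{j+1}$ are disjoint. Order $\Sigma$ by going down the side $x=X_k$ and then to the left along the side $t=t_0$. If $S_{j+1}$ came before $S_j$, the points $P_{j+1},P_j,S_{j+1},S_j$ would lie in this cyclic order on the boundary of the rectangle, and the two paths would have to meet. Hence $S_{j+1}$ comes after $S_j$.

One of the last two indices of $B_k$ is odd. By (c), the corresponding endpoint is not on the side $t=t_0$, and so neither is any earlier endpoint. We have thus found $N_k$ times
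\[
T\ge t_{n_k}>t_{n_k+1}>\dots>t_{n_k+N_k-1}>t_0\qquad\text{with}\qquad(-1)^jz(X_k,t_j)>X_k^3 .
\]
By Lemma \ref{Lreg}(i), with $C$ independent of $j$ and $k$,
\[
4X_k^6\le|z(X_k,t_j)-z(X_k,t_{j+1})|^2\le CX_k^{-1}(t_j-t_{j+1})^{1/2}.
\]
So $t_j-t_{j+1}\ge X_k^{14}/C$, and summing gives $(N_k-1)X_k^{14}\le CT$. Since $N_k=X_k^{-15}$, this is false for large $k$. The claim \eqref{trace} is proved.

\medskip
\noindent\emph{Step 4. Conclusion.} Fix $t_0\in(0,T)$ and put $F=-c\cos z\,\sin z_x$. For $x>X_{k+1}$ we have $|F|\le\gamma_k|z_x|$. Both $z$ and $F$ are bounded in $[0,X]\times[t_0/2,T]$, and $z\in\calW(t_0/2)$. By \eqref{trace} and the second condition in \eqref{gap}, Lemma \ref{Luc} applies with $\gamma=\gamma_k$ for all large $k$. It gives $|z(x,t_0)|\le1/k$ for $X/3\le x\le2X/3$.

Letting $k\to\infty$ and varying $t_0$, we find that $z=0$ in $(X/3,2X/3)\times(0,T)$. In $(0,x_\omega)\times(0,T)$ we have
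\[
|z_t-(az_x)_x|\le|b||z|+|c||z_x|,
\]
so $z=0$ there by (UC). The times $t=0$ and $t=T$ follow by continuity in $L^2(0,1)$. This proves (3). \qed

\subsection{Proof of Theorem \ref{T2}}
Assume \eqref{H1}. Uniqueness follows from b), \eqref{P} and the energy estimate. For the existence of a control we use the usual fixed point argument, as in \cite{DFGZ,FdT}. Put $z_0=y_0-\bar y(\cdot,0)$ and
\[
F(x,t,z,p)=f(x,t,\bar y+z,\bar y_x+p)-f(x,t,\bar y,\bar y_x).
\]
Then $|F|\le M(z^2+p^2)^{1/2}$, where $M$ is the Lipschitz constant of $f$. The functions
\[
g_n=\frac{zF}{z^2+p^2+n^{-2}},\qquad G_n=\frac{pF}{z^2+p^2+n^{-2}}
\]
are continuous in $(z,p)$ and bounded by $M$, and $|F-g_nz-G_np|\le M/n$.

By Theorem \ref{Tobs} and duality, whenever $|g|,|G|\le M$, equation \eqref{linw} can be driven from $z_0$ to $0$ by a control with $\|h\|_{L^2(Q)}\le C_0\|z_0\|_{L^2}$. Here $C_0$ does not depend on $g$ or $G$. Call a control \emph{admissible} if it satisfies this bound. Let $\mathcal S$ be the set of solutions of \eqref{linw} that start from $z_0$, for all such $g,G$ and all admissible $h$.

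The set $\mathcal S$ is bounded in $Z\cap H^1(0,T;(H^1_a)')$, so it is relatively compact in $L^2(Q)$ \cite{Si}. The difference $u$ of two of its elements satisfies $u_t+Au=H$ and $u(\cdot,0)=0$, with $\sqrt a\,H$ uniformly bounded in $L^2(Q)$. Hence
\[
\iint_Qau_x^2\le C\|u/\sqrt a\|_{L^2(Q)} .
\]
Together with \eqref{P}, this shows that $\mathcal S$ is relatively compact in $Z$.

Fix $n$. To each $u\in Z$ associate the set of solutions of \eqref{linw}, with coefficients $g_n(\cdot,u,u_x)$ and $G_n(\cdot,u,u_x)$ and an admissible control, that go from $z_0$ to $0$. These sets are non-empty, convex and contained in $\mathcal S$. The graph of this map is closed. Indeed, along subsequences the coefficients converge boundedly almost everywhere, and the controls converge weakly. The Kakutani--Fan--Glicksberg theorem, applied on the closed convex hull of $\mathcal S$, gives a fixed point $z^n$ with an admissible control $h^n$.

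Along a subsequence, $z^n\to z$ strongly in $Z$ and weakly in $H^1(0,T;(H^1_a)')$, and $h^n\rightharpoonup h$ in $L^2(Q)$. By b), $\sqrt a\,F(\cdot,z^n,z^n_x)\to\sqrt a\,F(\cdot,z,z_x)$ in $L^2(Q)$. Therefore $h$ is admissible and
\[
z_t+Az+F(x,t,z,z_x)=h1_\omega,\qquad z(\cdot,0)=z_0,\qquad z(\cdot,T)=0 .
\]
The function $y=\bar y+z$ is the required solution. \qed

\end{document}
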